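# Pricing in Spatial Crowdsourcing: Beating 1 − 1/e on Every Bounded Price Range

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spatial crowdsourcing platform posts one unit price per grid, sees which requesters accept, and matches them to workers. For this Global Dynamic Pricing (GDP) problem, Tong et al. guarantee $1-1/e$ of the optimal expected revenue minus an additive error, under a condition on trip distances and acceptance ratios. We remove the error and the condition, and we raise the ratio. Suppose that the acceptance ratios are known and that the highest admissible price is $\kappa$ times the lowest. We give a randomized polynomial-time strategy whose ratio is, up to any $\epsilon$, at least $1-1/e+1/(e(2+\ln\kappa))$. It exceeds $0.74$ for $\kappa=5$. With monotone hazard rates and at most $10^6$ tasks, we exceed $0.70$ for every $\kappa$. A second strategy and an NP-hardness result show that, when grid cells may be elongated, the approximation threshold is $1-1/e+\Theta(\ln\ln\kappa/\ln\kappa)$.

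## 1 INTRODUCTION

Ride-hailing and delivery platforms must quote prices before they know who will accept them. Neighbouring districts share workers, so their prices have to be chosen together. Tong et al. [1] formalized this as the GDP problem and proposed the strategy MAPS. Their main guarantee (Theorem 10 there) is

$$ALG\ \ge\ (1-1/e)\,OPT-O\big(d_{max}\sqrt{m\log m}\big),$$

where $d_{max}$ is the longest trip and $m$ is the largest number of tasks in a grid. It assumes that little revenue is lost to rejections among the longest trips of each grid.

Later work reaches $1-1/e$ without an additive error when each price serves only interchangeable requesters [2]. General submodular maximization [3] gives $1-1/e-\epsilon$ for grid prices. We know of no better ratio, and three obstacles stand in the way of one.

**Shared Prices.** Tasks in one grid differ in length and in the workers who can reach them, so they favour different prices.

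**Many Candidates.** With $K$ candidate prices, known methods gain order $1/K$ over $1-1/e$ [4]. This gain disappears as the candidates are refined to cover an interval.

**Movable Tasks.** One task may be meant for different workers at different prices, but it can be served only once.

Our starting point is that different prices of a grid are not unrelated options.

**Example 1.** A grid has two tasks of distance 1, with valuations 1.5 and 6. Price 1 gives them the weights $(1,1)$, and price 5 gives $(0,5)$. These outcomes overlap in $(0,1)$. Probability spent on the low price therefore does part of the work of the high price.

**Contributions and Roadmap.** Throughout, acceptance ratios are known and prices lie in an interval with endpoint ratio $\kappa$.

- Our main result (Theorem 3, Sec. 3) turns the overlap into the ratio $\alpha(\kappa)-\epsilon$ shown in Table 1. It holds for all bipartite graphs, distances and demand distributions. The synthetic experiments of [1] use valuations in $[1,5]$, which corresponds to $\kappa=5$.
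- Under the monotone hazard rate assumption of [1], $\kappa$ can be replaced by $O(\ln(n/\epsilon))$, where $n$ is the number of tasks (Corollary 7).
- For large $\kappa$, a second strategy gains $\Omega(\ln\ln\kappa/\ln\kappa)$ over $1-1/e$ (Theorem 8, Sec. 4). Improving this order is NP-hard when cells may be elongated (Theorem 1, Sec. 2).

Sec. 5 reviews earlier work and Sec. 6 concludes. The results are theoretical, and we report no experiments.

**Table 1: The ratio $\alpha(\kappa)$, rounded down. Compare $1-1/e\approx0.632$.**

| $\kappa$ | 2 | 5 | 10 | 25 | 100 |
|---|---|---|---|---|---|
| $\alpha(\kappa)$ | 0.787 | 0.740 | 0.721 | 0.704 | 0.688 |

## 2 PROBLEM STATEMENT

We recall the model of [1] for one time period. Proofs are deferred to the appendices.

### 2.1 Preliminaries

**Definition 1 (Market).** There are $G$ grids, $n$ tasks and a set $W$ of workers. Task $r$ lies in grid $g(r)$ and has distance $d_r>0$. A bipartite graph joins each worker to the tasks in its range. Tasks that no worker can reach are deleted.

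In [1] the ranges are disks. Algorithms 1 and 2 allow any graph and any partition of the tasks into grids.

**Definition 2 (Acceptance Ratio).** Tasks have independent valuations $v_r$. A task in grid $g$ accepts price $p$ if $v_r>p$, which has probability $S^g(p)$. Its *weight* is then $d_rp$, and otherwise it is 0.

Like the proof of Theorem 10 in [1], we work with the true functions $S^g$.

### 2.2 Problem Definition

**Definition 3 (GDP Problem).** Choose one price in $[p_{min},p_{max}]$ for each grid so as to maximize the expected weight of a maximum weight matching. Let $OPT$ be the supremum, and let $\kappa=p_{max}/p_{min}>1$.

We write $ALG$ for the expected revenue of a strategy, averaged over its own random choices too. Polynomial time means polynomial in $n,|W|,G,\ln\kappa$ and $1/\epsilon$. Arithmetic, elementary functions and evaluations of $S^g$ have unit cost.

Tong et al. show that exact GDP is NP-hard. The next theorem limits approximation as well.

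**Theorem 1.** *There is an absolute constant $c_1$ such that, for every fixed $\kappa\ge16$, it is NP-hard to approximate GDP within $1-1/e+c_1\ln\ln\kappa/\ln\kappa$. This holds with congruent disks as ranges, congruent elongated rectangles as grids, and one exponential distribution for all valuations.*

**Definition 4 (Fixed Market).** In a fixed market, each grid has its own list $p_1<p_2<\cdots$ of at most $K$ candidate prices, all within a factor $\kappa$ of each other. It is known which candidates each task accepts. We take $K\ge2$ and write $OPT'$ for the best revenue.

**Lemma 2.** *Given a GDP instance and candidate lists in $[p_{min},p_{max}]$, one can sample a fixed market on the same grids and lists, in time polynomial also in $K$. Its graph consists of disjoint copies of the original graph. With probability at least $1-\epsilon$, every choice of candidates earns in it within $\epsilon\,OPT$ of its original expected revenue.*

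The *default list* consists of the prices $p_{min}(1+\epsilon)^i\le p_{max}$ for $i\ge0$. Rounding prices down to this list loses no accepting task, so it costs at most a factor $1+\epsilon$. Hence ratio $a$ on fixed markets gives ratio $a-O(\epsilon)$ for GDP. Both algorithms below operate on a fixed market.

## 3 OVERLAP PRICING

### 3.1 Basic Idea

Each grid keeps a probability vector $x$ on its candidates. Rounding as in the continuous greedy method [3] would use price $p_k$ with probability $1-e^{-x_k}$. We raise the exponent to $Jx_k$ for some $J>1$, and we pay for this by deducting what lower prices already supply. The vector $x$ is learned by multiplicative weights.

Let $s\in(0,1)$ solve $s^2=(1-s)\ln\kappa$, and set

$$J=s-2\ln s,\qquad \alpha(\kappa)=1-\frac1{eJ}. \tag{1}$$

### 3.2 Algorithm Details

We omit the superscript $g$ when only one grid is involved.

**3.2.1 Offers.** For a nonnegative vector $u$ of task weights, let $f(u)$ be the maximum weight of a matching. Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, and put $p_0=0$.

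For $0\le j\le k$, the *offer* $o^g_{jk}$ gives weight $d_rp_j$ to each task of grid $g$ that accepts $p_k$, and weight 0 to all other tasks. Posting candidate $k_g$ in each grid $g$ earns $f(\bigvee_g o^g_{k_gk_g})$.

**3.2.2 Posting Probabilities.** Given a positive probability vector $x$, define for increasing $k$

$$\gamma_k=\sum_{i<k}\pi_i\frac{p_i}{p_k},\qquad \pi_k=(1-\gamma_k)(1-e^{-Jx_k}). \tag{2}$$

To *round* $x$, each grid independently posts $p_k$ with probability $\pi_k$, and posts $p_1$ with the probability left over. Let $\mathrm{Rev}(x)$ be the resulting expected revenue.

**3.2.3 Scores.** For $1\le j\le k$, put

$$\beta_{jk}=1-\sum_{j\le i<k}\pi_i,\qquad \lambda_{jk}=\frac1{x_k}\ln\frac{\beta_{jk}}{\beta_{jk}-\pi_k}.$$

Lemma 4 shows that these are well defined. Note that $\lambda_{jk}$ decreases in $j$.

For $\tau\ge0$, let $a_k(\tau)$ be the number of indices $j\le k$ with $\lambda_{jk}>\tau$. Independently over grids and candidates, draw $Y_k\in\{0,\dots,k\}$ with

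$$\Pr[Y_k\ge j]=1-\exp\big(-x_k\max(\lambda_{jk}-\tau,0)\big)\qquad(1\le j\le k).$$

Let $Z(\tau)=\bigvee_{g,k}o^g_{Y^g_k,k}$. The *score* of candidate $k$ in grid $g$ is

$$\Delta^g_k=f\big(Z(\tau)\vee o^g_{a^g_k(\tau),k}\big)-f\big(Z(\tau)\big), \tag{3}$$

where $\tau$ is exponentially distributed with mean 1.

**Algorithm 1: Overlap Pricing**

1. Set $B=\max_{g,k}f(o^g_{kk})$, $T=\lceil G^2\epsilon^{-2}\ln K\rceil$ and $\eta=\sqrt{8\ln K/T}$. If $B=0$, return any prices.
2. Start with every $x^g$ uniform.
3. Repeat $T$ times: record $x$, sample the scores (3), multiply each $x^g_k$ by $\exp(\eta\Delta^g_k/B)$, and normalize each $x^g$.
4. Choose one of the $T$ recorded vectors uniformly at random and round it.

**Example 2.** Take candidates 1 and 5 and $x=(1/2,1/2)$. Then $J\approx1.418$ and $\pi\approx(0.508,0.456)$. Without the deduction $\gamma_2$, the two probabilities would sum to more than 1.

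### 3.3 Algorithm Analysis

**Theorem 3.** *For every GDP instance with known acceptance ratios and every $\epsilon>0$, Algorithm 1 yields a randomized polynomial-time strategy with*

$$ALG\ge(\alpha(\kappa)-\epsilon)\,OPT,\qquad\text{where}\quad \alpha(\kappa)\ge1-\frac1e+\frac1{e(2+\ln\kappa)}.$$

The proof rests on three lemmas. The first shows that the larger exponent is affordable.

**Lemma 4.** *All $\pi_k$ are positive and $\sum_k\pi_k<1$. Moreover, for every $k$,*
$$\sum_{j=1}^k(p_j-p_{j-1})(1-e^{-\lambda_{jk}})\ge\alpha(\kappa)\,p_k.$$

The second shows that one price per grid is worth at least as much as all the independent offers together.

**Lemma 5.** $\mathrm{Rev}(x)\ge\mathbb E f(Z(0))$.

The third bounds the shortfall by a quantity that multiplicative weights makes small.

**Lemma 6.** *If the candidates $(k_g)$ are optimal, then*
$$\alpha(\kappa)\,OPT'-\mathrm{Rev}(x)\le\sum_g\mathbb E\Big[\Delta^g_{k_g}-\sum_kx^g_k\Delta^g_k\Big].$$

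A distribution has a monotone hazard rate (MHR) if $\ln S^g$ is concave. In that case only a short range of prices matters.

**Corollary 7.** *If all demand distributions are known and MHR, then for every $\kappa$ the ratio $\alpha(\kappa')-\epsilon$ is achievable in randomized polynomial time, with $\kappa'=O(\ln(n/\epsilon))$. For $n\le10^6$, a ratio above $0.70$ is achievable.*

**Complexity Analysis.** Algorithm 1 computes $O(G^3K\epsilon^{-2}\ln K)$ maximum weight matchings in the fixed market.

## 4 PRICING OVER WIDE RANGES

### 4.1 Basic Idea

For large $\kappa$, we round a linear program. If plain rounding earns barely more than $1-1/e$ of its value, then most workers draw on many grids, each with small probability. A task meant for such a worker often remains available at a somewhat lower price, although it may then be meant for another worker. We show that these tasks create many short augmenting paths, so the rounding in fact earns more.

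### 4.2 Algorithm Details

The program has nonnegative variables $x^g_k$, and nonnegative variables $y_{rkw}$ for edges $(r,w)$ such that $r$ accepts $p_k$. It maximizes $\sum d_rp_ky_{rkw}$ subject to

$$\sum_kx^g_k=1,\quad \sum_wy_{rkw}\le x^{g(r)}_k,\quad \sum_{r:g(r)=g}y_{rkw}\le x^g_k,\quad \sum_{r,k}y_{rkw}\le1. \tag{4}$$

Its value $V$ is at least $OPT'$. When $x^g_k>0$, the numbers $y_{rkw}/x^g_k$ for tasks in grid $g$ form a fractional bipartite matching, hence a convex combination of matchings.

We lay these matchings along $[0,1)$ in order of price. Each *point* $z=(g,u)$, with $u\in[0,1)$, then has a price $P(z)$ and a matching $M(z)$ of accepting tasks of grid $g$. The price is nondecreasing in $u$, and the weight of $M(z)$ integrates to $V$ over all points. Write $z-\xi$ for $(g,u-\xi)$.

Put $L=(\ln\kappa)^{1/10}$ and $b=\ln L/(8\ln\kappa)$. A point is *rough* if $u<b$ or $P(z)>L\,P(z-b)$. Otherwise it is *smooth*.

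**Algorithm 2: Wide-Range Pricing**

1. Solve (4) and construct $P$ and $M$.
2. If the rough points carry value at least $0.7V$, each grid independently draws a uniform rough point. Otherwise each grid independently draws a uniform point.
3. Each grid posts the price of its point.

### 4.3 Algorithm Analysis

**Theorem 8.** *There is an absolute constant $c_2>0$ such that, for known acceptance ratios and every $\kappa\ge16$, a randomized polynomial-time strategy has*
$$ALG\ge\Big(1-\frac1e+c_2\frac{\ln\ln\kappa}{\ln\kappa}\Big)OPT.$$

The strategy is Algorithm 2 for large $\kappa$ and Algorithm 1 otherwise. The constant $c_2$ is very small, so the purpose of this theorem is to match Theorem 1.

**Remarks.** Theorem 1 needs workers who reach many cells. When they do not, the standard shifting technique [13] applies.

**Proposition 9.** *If the acceptance ratios are known and each worker's tasks lie within $\rho$ consecutive rows and $\rho$ consecutive columns of cells, then ratio $1-\epsilon$ is achievable in time $K^{O(\rho^2/\epsilon^2)}$ times a polynomial, where $K=2+O(\epsilon^{-1}\ln\kappa)$.*

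## 5 RELATED WORK

### 5.1 Pricing in Spatial Crowdsourcing

After [1], the closest work is that of Hikima, Akagi and Kim [2]. They obtain $1-1/e$ under MHR demand through convex min-cost flow. Their model has edge costs, which ours lacks, but it does not force different kinds of tasks to share a price. For individually priced tasks without edge costs, Theorem 3 and Corollary 7 improve their ratio. Feng, Niazadeh and Saberi [15] study two-stage matching and pricing with market efficiency as the objective.

### 5.2 Submodular Maximization and Item Pricing

A fixed market is an instance of monotone submodular maximization over a partition matroid, so [3] applies to it. Feldman, Naor and Schwartz [4] gain by running continuous greedy beyond time 1, because selecting an element twice costs nothing extra. Rule (2) and Lemma 5 extend their idea from identical elements to overlapping prices.

Exponentially averaged scores come from the non-oblivious potentials of Filmus and Ward [5]. Zhang et al. [6] combined such potentials with online learning.

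Independent LP rounding gives $1-1/e$ for the related Max-Buying problem [7, 8], and Algorithm 2 starts from that method. Theorem 1 combines Chan's theorem [9] with the familiar encoding of labels by geometrically spaced prices, as in [10]. Lemma 2 uses the sampling method of Karp and Luby [11].

## 6 CONCLUSION

With known acceptance ratios, GDP can be approximated strictly better than $1-1/e$ on every bounded price range, with no additive error. When cells may be elongated, we have also determined the order of the best possible gain. The best ratio for a given small $\kappa$ remains open, as does the threshold for square cells with long-range workers.

## A PROOFS OF SECTION 2

### A.1 Proof of Theorem 1

**Fact 1 ([9]).** *Let $H$ be a finite abelian group and $k\ge3$. Suppose that $\Phi\subsetneq H^k$ contains a subgroup whose uniformly random element has uniform, pairwise independent coordinates. Consider constraints $(\sigma(g_1)-j_1,\dots,\sigma(g_k)-j_k)\in\Phi$ on an assignment $\sigma$, with weights summing to 1. For every $\eta>0$, it is NP-hard to distinguish optimum at least $1-\eta$ from optimum at most $|\Phi|/|H|^k+\eta$.*

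Let $q\ge3$ be the largest prime with $q^{q-1}\le\kappa$. By Bertrand's postulate, $q=\Theta(\ln\kappa/\ln\ln\kappa)$.

Let $\Phi$ consist of the words in $\mathbb Z_q^{q+1}$ that have a zero coordinate. The words $((a+a't)_{t\in\mathbb Z_q},a')$ form a pairwise independent subgroup. Each has a zero, in the last coordinate if $a'=0$ and at $t=-a/a'$ otherwise. So Fact 1 applies, and we take $\eta=1/q$. A constraint of weight $\omega$ is now a disjunction of $q+1$ literals of the form "$\sigma(g)=j$", with $0\le j<q$.

*Construction.* Use prices in $[1,\kappa]$ and $S^g(p)=S(p)=2^{-4q^2p}$. Create a grid for each variable and a worker for each constraint. For each literal "$\sigma(g)=j$" of a constraint, put a bundle of $q/S(q^j)$ tasks of distance $\omega q^{-j}$ in grid $g$. Only that constraint's worker can reach the bundle. Bundles have constant size because $\kappa$ is fixed.

To realize this in the plane, let the grids be congruent vertical strips of total width 1. Put the workers, each with radius 1, on the middle vertical line at heights $3,6,9,\dots$. Put each bundle in its strip at the height of its worker.

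*Completeness.* Post $q^{\sigma(g)}$ in grid $g$. A satisfied constraint earns at least $\omega$ with probability at least $1-e^{-q}$. In the first case of Fact 1, therefore, $OPT\ge1-O(1/q)$.

*Soundness.* Given prices $p^g$, let $\sigma(g)$ be the least $j\in\{0,\dots,q-1\}$ with $p^g<(1+1/q)q^j$, or 0 if there is none. Consider a bundle for "$\sigma(g)=j$", and write $p^g=(1+y)q^j$.

- If $y\ge1/q$, its expected total weight is $\omega q(1+y)2^{-4q^{2+j}y}\le\omega q\,2^{-3q}\le\omega/q^2$.
- If $y<1/q$, then $\sigma(g)\le j$. Each task weighs at most $(1+1/q)\omega$, and at most $2\omega/q$ if $\sigma(g)<j$.

Each worker serves one task. The revenue is therefore at most $4/q$ plus $1+1/q$ times the weight satisfied by $\sigma$. In the second case of Fact 1, this is at most

$$\frac4q+\Big(1+\frac1q\Big)\Big(1-\Big(1-\frac1q\Big)^{q+1}+\frac1q\Big)=1-\frac1e+O(1/q).\qquad\blacksquare$$

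### A.2 Proof of Lemma 2

Let $X(v)=\sum_{r,k}d_rp_k\mathbf 1[v_r>p_k]$ and $\bar X=\mathbb EX(v)$. Each term has mean at most $OPT$, so $\bar X\le nK\cdot OPT$. If $\bar X=0$, take one copy in which no task accepts.

Otherwise, pick $(r,k)$ with probability $d_rp_kS^{g(r)}(p_k)/\bar X$ and draw $v$ conditioned on $v_r>p_k$. Only the positions of the valuations among the candidates are needed. The sample has density $X(v)/\bar X$ relative to the true law.

Make $N$ independent copies of the market in this way, and multiply the distances in each by $\bar X/(NX(v))$. For fixed candidates, the revenue of a copy lies in $[0,\bar X/N]$, and its mean is $1/N$ times the true expected revenue.

By Hoeffding's inequality, the total deviates by more than $\epsilon\,OPT$ with probability at most $2\exp(-2N\epsilon^2/(nK)^2)$. Take $N=\lceil(nK/\epsilon)^2(G\ln K+\ln(2/\epsilon))\rceil$ and apply a union bound over the at most $K^G$ choices. ∎

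## B PROOFS OF OVERLAP PRICING

As a maximum of nonnegative linear functions, $f$ is monotone, convex and positively homogeneous. The matchable sets of tasks form a matroid, whose rank function $\nu$ is submodular. The greedy algorithm gives $f(u)=\int_0^\infty\nu(\{r:u_r>t\})\,dt$ [14]. Hence

$$f(u\vee u')+f(u\wedge u')\le f(u)+f(u'). \tag{5}$$

For fixed $Z$, the function $u\mapsto f(Z\vee u)$ also satisfies (5). Together with monotonicity, this gives

$$f\Big(\bigvee_iu_i\Big)\le f(Z)+\sum_i\big(f(Z\vee u_i)-f(Z)\big). \tag{6}$$

### B.1 Proof of Lemma 4

By (2),
$$1-\gamma_k-\pi_k=(1-\gamma_k)e^{-Jx_k},\qquad \gamma_{k+1}=(\gamma_k+\pi_k)p_k/p_{k+1}.$$
Induction gives $\pi_k>0$ and $\gamma_k+\pi_k<1$.

Let $\Lambda=\ln\kappa$. For $y\in[0,\Lambda]$, define
$$\gamma(y)=\sum_{i:\,p_i\le p_1e^y}\frac{\pi_ip_i}{p_1e^y}.$$
Starting from 0, this function jumps from $\gamma_k$ to $\gamma_k+\pi_k$ at $y=\ln(p_k/p_1)$. Elsewhere it satisfies $\gamma'=-\gamma$. Thus $-\ln(1-\gamma)$ has jumps $Jx_k$, and derivative $-\gamma/(1-\gamma)$ elsewhere. Summing the jumps of both functions gives

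$$\sum_k\pi_k=\gamma(\Lambda)+\int_0^\Lambda\gamma\,dy,\qquad J=-\ln(1-\gamma(\Lambda))+\int_0^\Lambda\frac{\gamma}{1-\gamma}\,dy.$$

Tangent lines at $1-s^2$ and $1-s$, respectively, give

$$-\ln(1-\gamma)\ge-2\ln s+\frac{\gamma-1+s^2}{s^2},\qquad \frac\gamma{1-\gamma}\ge\frac{\gamma-(1-s)^2}{s^2}.$$

The second inequality is strict for all but finitely many $y$. Since $\Lambda(1-s)^2=s^2(1-s)$, we obtain

$$J>-2\ln s+s+\frac{\sum_k\pi_k-1}{s^2}.$$

By (1), this says $\sum_k\pi_k<1$. In particular, $\beta_{jk}>\pi_k$.

Now fix $k$ and put $\theta_j=(p_j-p_{j-1})/p_k$ for $1\le j\le k$. These numbers sum to 1, and $\sum_j\theta_j\beta_{jk}=1-\gamma_k$. The function

$$\beta\mapsto\frac1{\ln(\beta/(\beta-\pi_k))}=\frac1{\pi_k}\int_0^1\beta^t(\beta-\pi_k)^{1-t}\,dt$$

is concave, because weighted geometric means are concave. Jensen's inequality gives

$$\sum_j\frac{\theta_j}{\lambda_{jk}}\le\frac{x_k}{\ln\big((1-\gamma_k)/(1-\gamma_k-\pi_k)\big)}=\frac1J.$$

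Finally, $e^{-\lambda}\le1/(e\lambda)$ for all $\lambda>0$. Hence $\sum_j\theta_je^{-\lambda_{jk}}\le1/(eJ)$, which is the claim. ∎

### B.2 Proof of Lemma 5

Fix a grid. Let $I_k$ equal $i$ with probability $\pi_i$ for $1\le i\le k$, and equal 0 otherwise. Take $I=I_{k-1}$ and $Y=Y_k$ independent, with $\tau=0$. For $1\le j\le k$,

$$\Pr[I<j\le Y]=\beta_{jk}\cdot\frac{\pi_k}{\beta_{jk}}=\pi_k.$$

A task that accepts $p_k$ accepts every lower price, so $o_{II}\wedge o_{Yk}=o_{\min(I,Y),k}$. For any function $\varphi$ satisfying (5), it follows that

$$\begin{aligned}
\mathbb E\varphi(o_{II}\vee o_{Yk})
&\le\mathbb E\varphi(o_{II})+\mathbb E\big[\varphi(o_{Yk})-\varphi(o_{\min(I,Y),k})\big]\\
&=\mathbb E\varphi(o_{II})+\sum_{j=1}^k\Pr[I<j\le Y]\big(\varphi(o_{jk})-\varphi(o_{j-1,k})\big)\\
&=\mathbb E\varphi(o_{II})+\pi_k\big(\varphi(o_{kk})-\varphi(0)\big)\\
&=\mathbb E\varphi(o_{I_kI_k}).
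\end{aligned}$$

Apply this for $k=1,2,\dots$ in each grid in turn. At each step, condition on the maximum $Z'$ of all other offers and take $\varphi(u)=f(Z'\vee u)$. The expectation of $f$ never decreases.

At the end, each grid independently has the offer $o_{kk}$ with probability $\pi_k$, and the zero vector otherwise. Posting $p_1$ in the latter case cannot reduce $f$. ∎

### B.3 Proof of Lemma 6

For fixed $\tau$, let $h(\tau)=\mathbb Ef(Z(\tau))$. This function is continuous, piecewise smooth, and zero for large $\tau$.

Consider an interval on which every $a^g_k(\tau)$ is constant. There $Y_k\le a_k$, and $\frac{d}{d\tau}\Pr[Y_k=j]=x_k\Pr[Y_k=j]$ for $j<a_k$. For every function $\varphi$, therefore,
$$\frac d{d\tau}\mathbb E\varphi(Y_k)=-x_k\,\mathbb E[\varphi(a_k)-\varphi(Y_k)].$$

Replacing $Y_k$ by $a_k$ turns $Z$ into $Z\vee o_{a_k,k}$. Independence and the product rule then give $-h'(\tau)=\sum_{g,k}x^g_k\,\mathbb E[\Delta^g_k\mid\tau]$. By Lemma 5, with $\tau$ now exponential,

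$$\mathrm{Rev}(x)\ge h(0)=\int_0^\infty e^{-t}\big(h(t)-h'(t)\big)\,dt=\mathbb Ef(Z(\tau))+\sum_{g,k}x^g_k\,\mathbb E\Delta^g_k. \tag{7}$$

Next let $u(\tau)=\bigvee_go^g_{a^g_{k_g}(\tau),k_g}$. Lemma 4 gives
$$\mathbb E\,p_{a_k(\tau)}=\sum_{j=1}^k(p_j-p_{j-1})(1-e^{-\lambda_{jk}})\ge\alpha(\kappa)p_k.$$
Offers of different grids have disjoint supports. So $\mathbb Eu(\tau)$ is coordinatewise at least $\alpha(\kappa)$ times the optimal weight vector. By (6) and convexity,

$$\mathbb Ef(Z(\tau))+\sum_g\mathbb E\Delta^g_{k_g}\ge\mathbb Ef(u(\tau))\ge f(\mathbb Eu(\tau))\ge\alpha(\kappa)\,OPT'.$$

Combining this with (7) proves the lemma. ∎

### B.4 Proof of Theorem 3

**Fact 2 ([12, Theorem 2.2]).** *Let $\Gamma_1,\dots,\Gamma_T$ be any gain vectors with at most $K$ coordinates, all in $[0,1]$. Let $x_t$ be the probability vector proportional to $\exp(\eta\sum_{t'<t}\Gamma_{t'})$, where $\eta=\sqrt{8\ln K/T}$. Then $\sum_t(\Gamma_{t,k}-\langle x_t,\Gamma_t\rangle)\le\sqrt{(T/2)\ln K}$ for every $k$.*

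By (5) and monotonicity, $0\le\Delta^g_k\le f(o^g_{kk})\le B\le OPT'$. Fact 2 thus applies to the scores divided by $B$, in each grid and on every run.

Apply Lemma 6 to each round, conditioned on the earlier rounds, and average over rounds. The expected revenue in the fixed market is at least

$$\alpha(\kappa)\,OPT'-GB\sqrt{\frac{\ln K}{2T}}\ge(\alpha(\kappa)-\epsilon)\,OPT'.$$

Lemma 2 with the default lists transfers this to GDP, after rescaling $\epsilon$.

For the bound on $\alpha$, put $t=1-s$. Then
$$J=1-t-2\ln(1-t)\ge1+t+t^2,\qquad \frac1{1+\ln\kappa}=\frac{t+t^2}{1+t^3}\le t+t^2.$$
Hence $J\ge(2+\ln\kappa)/(1+\ln\kappa)$. Substituting into (1) finishes the proof. ∎

### B.5 Proof of Corollary 7

Start from the default lists. In each grid, let $p^*$ be a candidate that maximizes $pS(p)$. If this maximum is 0, keep only $p^*$. Otherwise prune the list in two steps.

First, delete every $p<p^*$. The tasks accepting $p^*$ can be generated by keeping each task that accepts $p$ independently with probability $S(p^*)/S(p)$. Conditioned on the outcome at $p$, such a task has expected new weight $d_rp^*S(p^*)/S(p)\ge d_rp$. Since $f$ is convex and monotone, moving from $p$ to $p^*$ loses nothing.

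Second, for a parameter $\zeta>0$, delete every $p$ with $pS(p)<(\zeta/n)\,p^*S(p^*)$. A task at such a price has expected weight at most $(\zeta/n)\,OPT$. Replacing all these prices by $p^*$ therefore costs at most $\zeta\,OPT$.

Let $yp^*$ be a surviving candidate with $y>1$. Then $(1+\epsilon)p^*$ is on the default list, so $S((1+\epsilon)p^*)\le S(p^*)/(1+\epsilon)$. Concavity of $\ln S$ gives

$$\frac\zeta n\le\frac{y\,S(yp^*)}{S(p^*)}\le y(1+\epsilon)^{-(y-1)/\epsilon}\le y\,e^{-(y-1)/(1+\epsilon)}.$$

Taking $\zeta=\epsilon$ gives $y=O(\ln(n/\epsilon))$. Now apply Lemma 2 and Algorithm 1 to the pruned lists.

For $n\le10^6$, take $\zeta=0.002$ and $\epsilon\le10^{-4}$. The right side is below $10^{-9}$ for all $y\ge25$, so $\kappa'=25$ suffices. The ratio is at least $0.998\,\alpha(25)-O(\epsilon)$, which exceeds $0.70$ for small $\epsilon$. ∎

## C PROOFS OF SECTION 4

### C.1 Proof of Theorem 8

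We show that Algorithm 2 earns at least $(1-1/e+b/500)V$ once $\kappa$ exceeds an absolute constant $\kappa_0$. Since $b=\ln\ln\kappa/(80\ln\kappa)$, Lemma 2 then proves the theorem for these $\kappa$, with $\epsilon$ a small multiple of $b$. Theorem 3 covers $16\le\kappa\le\kappa_0$ after decreasing $c_2$.

Assume $V>0$ and put $\delta=b^{1/3}$. Note that $\delta L^3\to0$ as $\kappa\to\infty$.

Write $|\cdot|$ for the Lebesgue measure of a set of points. Let $A_w$ be the set of points whose matching covers worker $w$. Then $|A_w|\le1$ by (4). Let $V_w$ be the integral over $A_w$ of the weight matched to $w$, so that $\sum_wV_w=V$. When $z$ is drawn, each task of $M(z)$ *proposes* to its worker.

**Step 1: The rough case.** In each grid,
$$\int_b^1\ln\frac{P(g,u)}{P(g,u-b)}\,du\le b\ln\kappa.$$
The rough points of a grid therefore have measure between $b$ and $b+b\ln\kappa/\ln L\le1/4$.

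Suppose that they carry value at least $0.7V$. Fix $w$ and $t\ge0$, and let $\ell\le1$ be the measure of rough points that give $w$ a weight above $t$. Some such point is drawn with probability at least $1-e^{-4\ell}\ge(1-e^{-4})\ell$. Let each worker take its heaviest proposal. Integrating over $t$ gives revenue at least $0.7(1-e^{-4})V>0.68V$, which suffices.

From now on, the smooth points carry at least $0.3V$ and the draws are uniform. Suppose, for a contradiction, that the expected revenue is below $(1-1/e+b/500)V$.

**Step 2: Cleaning the solution.** Let $y_{gw}(t)$ be the measure of points of grid $g$ that give $w$ a weight above $t$. Put $\ell=\sum_gy_{gw}(t)$ and $Q=\sum_gy_{gw}(t)^2$. Both are at most 1, and

$$1-\prod_g(1-y_{gw}(t))\ge1-e^{-\ell-Q/2}\ge\Big(1-\frac1e\Big)\ell+\frac{\ell(1-\ell)+Q}7.$$

Here we used $1-e^{-\ell}\ge(1-1/e)\ell+\ell(1-\ell)/(2e)$ and $e^{-1}(1-e^{-Q/2})\ge Q/7$. Let $\sigma_w=\int_0^\infty(\ell(1-\ell)+Q)\,dt$. Each worker can take its heaviest proposal, so our supposition forces $\sum_w\sigma_w\le0.014\,bV$.

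Delete the workers with $V_w=0$ or $\sigma_w>\delta^2V_w$. Their total value is at most $\delta V$.

For a remaining worker, let $X,X'$ be independent nonnegative variables with tail function $\ell$. Their mean is $V_w$, and

$$\mathbb E|X-V_w|\le\mathbb E|X-X'|=2\int_0^\infty\ell(1-\ell)\,dt\le2\delta^2V_w.$$

Delete from the matchings every edge at $w$ whose weight lies outside $[(1-\delta)V_w,(1+\delta)V_w]$. From now on, $M$ and $A_w$ refer to what remains, and $V_w$ keeps its old value. Let $y_{gw}$ be the measure of $A_w$ in grid $g$.

Markov's inequality bounds the deleted measure. Also $y_{gw}\le y_{gw}(t)$ for $t<V_w/2$, so $V_w\sum_gy_{gw}^2\le2\sigma_w$. Together these give

$$1-2\delta\le|A_w|\le1,\qquad y_{gw}\le2\delta,\qquad \sum_wV_w\sum_gy_{gw}^2\le0.028\,bV. \tag{8}$$

The remaining value is at least $(1-\delta)^2(1-2\delta)V\ge(1-4\delta)V$. Let $A_w^\circ$ be the smooth part of $A_w$. For large $\kappa$,
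$$\sum_wV_w|A_w^\circ|\ge\frac{0.3-4\delta}{1+\delta}\,V\ge0.28V.$$

**Step 3: Spare tasks.** For $\xi\in[0,b]$, let $C_w=(A_w^\circ-\xi)\setminus A_w$. If $\xi$ is uniform, then $\mathbb E|C_w|\ge|A^\circ_w|-\sum_gy_{gw}^2/b$. By (8), we can fix $\xi$ with

$$\sum_wV_w|C_w|\ge V/4. \tag{9}$$

Each $C_w$ has measure at most 1 in total and at most $2\delta$ in any one grid.

For $z\in C_w$, let $r(z,w)$ be the task matched to $w$ in $M(z+\xi)$. This task accepts $P(z)$. Since $z+\xi$ is smooth, its weight at that price is at least $(1-\delta)V_w/L$.

Let $\phi_z(w)$ be the worker of $r(z,w)$ in $M(z)$, or $\bot$ if there is none. Put $A_\bot=C_\bot=\emptyset$. If $w'=\phi_z(w)\ne\bot$, then

$$z\in A_{w'},\qquad V_{w'}\ge V_w/(2L),\qquad\text{and }(z,w')\text{ determines }w. \tag{10}$$

**Step 4: Augmenting paths.** Let each worker with proposals choose one of them uniformly at random. By (8), the resulting matching $M_0$ has expected weight at least $(1-1/e)(1-4\delta)V$.

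Form a directed graph with an arc $r(z,w)\to w$ for every drawn $z\in C_w$, and an arc from each matched worker to its task in $M_0$. Call $w$ *rescued* if it is unmatched and can be reached from an unmatched task of weight at least $V_w/(4L^2)$.

All out-degrees are at most 1, and unmatched workers are sinks. The paths to different rescued workers are therefore disjoint augmenting paths. Augmenting along all of them adds at least $V_w/(4L^2)$ for each rescued $w$.

Let $z\in C_w$ and $w'=\phi_z(w)$. A *witness* for $w$ is one of the following, where $z'$ must lie in a different grid from $z$.

- **Type 0:** the point $z$, if $w'=\bot$.
- **Type 1:** a pair $(z,z')$ with $z'\in A_{w'}\setminus A_w$.
- **Type 2:** a pair $(z,z')$ with $z'\in C_w\cap C_{w'}$ and $z\in A_{w''}$, where $w''=\phi_{z'}(w')$.

A witness *fires* if its points are drawn and no other drawn point lies in $A_u\cup C_u$ for any of its at most three workers $u$. In that case $w$ has no proposal, and it is rescued with probability at least $1/2$:

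- In type 0, the task $r(z,w)$ is unmatched.
- In type 1, $w'$ has two proposals and rejects $r(z,w)$ with probability $1/2$.
- In type 2, $w'$ takes its only proposal $r(z,w)$. The worker $w''$ has two proposals and rejects $r(z',w')$ with probability $1/2$. The path is then $r(z',w')\to w'\to r(z,w)\to w$, and its first task is heavy enough by (10).

The set that the other points must avoid has measure at most 6 in total and at most $12\delta\le1/2$ per grid. Since $1-y\ge4^{-y}$ on $[0,1/2]$, they avoid it with probability at least $4^{-6}$.

Let $\mu_w$ be the total measure of the witnesses for $w$, using product measure for pairs. The expected number that fire is at least $4^{-6}\mu_w$.

At most two witnesses for $w$ fire at once. Indeed, if one fires, then at most two drawn points lie in $C_w$. Given $z$, the point $z'$ of a firing pair is the only other drawn point in $A_{w'}\cup C_{w'}$.

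Hence $\Pr[w\text{ is rescued}]\ge4^{-7}\mu_w$. With $\mu=\sum_wV_w\mu_w$, the expected revenue is at least

$$(1-1/e)V-4\delta V+4^{-8}\mu/L^2. \tag{11}$$

**Step 5: Counting witnesses.** Put
$$\psi(w,z)=|A_w\,\triangle\,A_{\phi_z(w)}|,\qquad D=\sum_wV_w\int_{C_w}\psi(w,z)\,dz.$$

If $w'=\bot$, then $z$ is itself a witness and $\psi(w,z)\le1$. Otherwise (8) gives $|A_{w'}\setminus A_w|\ge\psi(w,z)/2-\delta$, and at most $2\delta$ of this measure lies in the grid of $z$. Types 0 and 1 therefore give

$$\mu\ge D/2-3\delta V. \tag{12}$$

For type 2, a point of $C_w\setminus C_{w'}$ is either a shifted point of $A_w\setminus A_{w'}$ or a point of $A_{w'}\setminus A_w$. Thus $|C_w\cap C_{w'}|\ge|C_w|-\psi(w,z)$.

Give weight $V_w$ to each triple $(w,z,z')$ with $z\in C_w$ and $z'\in C_w\cap C_{w'}$. By (9) and Cauchy–Schwarz, these triples have weighted measure at least
$$\sum_wV_w|C_w|^2-D\ge V/16-D.$$

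Triples whose two points share a grid account for at most $2\delta V$. Any other triple that is not a witness has $z\in A_{w'}\setminus A_{\phi_{z'}(w')}$. For fixed $(w',z')$, this set has measure at most $\psi(w',z')$. By (10), such triples account for at most $2LD$. Hence

$$\mu\ge V/16-3LD-2\delta V. \tag{13}$$

Adding $6L$ times (12) to (13) gives, for large $\kappa$,
$$7L\mu\ge V/16-20L\delta V\ge V/32.$$

By (11), the expected revenue is at least $\big(1-1/e-4\delta+4^{-8}/(224L^3)\big)V$. Since $b\le\delta=o(L^{-3})$, this exceeds $(1-1/e+b/500)V$ for large $\kappa$, a contradiction. ∎

### C.2 Proof of Proposition 9

Apply Lemma 2 to the default lists, and let $h=\lceil2\rho/\epsilon\rceil$. For each of the $h^2$ offsets, tile the cells by $h\times h$ blocks and delete the workers whose tasks lie in more than one block. The blocks then share no workers, so each can be solved by trying its at most $K^{h^2}$ price vectors.

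A worker is deleted for at most a fraction $2\rho/h\le\epsilon$ of the offsets. Some offset therefore keeps at least $1-\epsilon$ of the weight of an optimal matching. Returning the best offset and rescaling $\epsilon$ proves the claim. ∎
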